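\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RU}{\overline{R}^{\mathrm{up}}}
\newcommand{\RD}{\overline{R}^{\mathrm{dn}}}
\newcommand{\Pup}{\overline{P}}
\newcommand{\Plow}{\underline{P}}
\newcommand{\SU}{\overline{P}^{\mathrm{su}}}
\newcommand{\SD}{\overline{P}^{\mathrm{sd}}}
\newcommand{\uinv}{u^{\mathrm{inv}}}
\newcommand{\modeltop}[2]{\par\medskip\hrule\smallskip
  \noindent\textbf{#1}: #2\par\smallskip\hrule}
\newcommand{\modelend}{\par\hrule\medskip}

\begin{document}
\title{Tight Two-Period Unit Commitment with Ramping:
A Short Proof of the Convex Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tight formulations of the unit commitment (UC) problem are often built from the convex hull of one unit over two periods. Elgersma, Aardal, de Weerdt, and Morales-Espa\~na recently described this hull for a unit with ramp-up and ramp-down limits and start-up and shut-down capabilities. They used disjunctive programming and two rounds of Fourier--Motzkin elimination. We give a direct proof of their theorem. One formula, a minimum of three terms per period, splits any point of the linear relaxation into at most four feasible schedules. The formula is checked in a few lines, needs no result from polyhedral theory, and is the same for all parameter values. The corresponding hulls with an investment variable and with commitment variables only also follow without elimination.
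\end{abstract}

\section*{Nomenclature}
We consider one unit and the periods $t\in\{1,2\}$.

\smallskip
\noindent\textit{Parameters:}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\RU,\RD$}]
\item[$\Plow,\Pup$] minimum and maximum output
\item[$\RU,\RD$] ramp-up and ramp-down limit
\item[$\SU,\SD$] start-up and shut-down capability
\item[$\Delta$] $=\Pup-\Plow$
\item[$a$] $=\SU-\Plow$
\item[$b$] $=\SD-\Plow$
\end{IEEEdescription}
\noindent\textit{Variables:}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\RU,\RD$}]
\item[$p_t$] output in period $t$
\item[$q_t$] output above the minimum in period $t$
\item[$u_t$] 1 if the unit is up in period $t$
\item[$v,w$] 1 if it starts up, respectively shuts down, in period 2
\item[$s$] 1 if it is up in both periods
\item[$\uinv$] 1 if it is built
\end{IEEEdescription}

\section{Introduction}

\IEEEPARstart{U}{nit} commitment (UC) decides when generators run and how much they produce. It is usually solved as a mixed-integer linear program, so the strength of its linear programming (LP) relaxation matters. For a single unit, the best one can ask is that the relaxation equals the convex hull of the feasible schedules. Two-period hulls are especially useful, since they have few inequalities and can be imposed on every pair of consecutive periods.

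Damc\i-Kurt et al.~\cite{damci} described the two-period hulls for ramping up and for ramping down separately. Pan and Guan~\cite[Theorem~1]{panguan} stated the joint hull for $\RU=\RD$ and $\SU=\SD$. For its proof they refer to their three-period argument, which reads the weights of a convex combination from the binary variables and then finds the outputs face by face. Under the same symmetry, Tian et al.~\cite{tian} obtained the hull with commitment variables only (1bin), by an argument with five cases. Elgersma et al.~\cite[Theorem~III.5]{elgersma} proved the joint result with start-up and shut-down variables (3bin) and without symmetry. They form the extended formulation of Balas~\cite{balas} and eliminate two variables. Each elimination combines three lower bounds with three upper bounds, after which the redundant inequalities must be identified.

A general theorem of Qu and Lee~\cite[Theorem~6]{qulee} offers another route. It describes the hull of a disjunction of polygons, at least one of them full-dimensional, by lifting their edges, and is proven by counting affinely independent points on facets. To apply it to UC, one still has to list the edges, which depend on the parameters, lift them, and treat degenerate units separately.

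The contributions of this paper are:
\begin{enumerate}
\item A proof of the theorem of Elgersma et al.\ from one explicit formula,~\eqref{eq:x}. It involves no elimination, no dimension count, and no case analysis over faces or parameters.
\item Short derivations of the related statements on facets, on investment, and on the 1bin hull.
\end{enumerate}
The hull descriptions are not new, and several ingredients are borrowed. Output above the minimum is used by Morales-Espa\~na et al.~\cite{morales}, and a variable for staying up by Atakan et al.~\cite{atakan}. The weights of our convex combination are those used in~\cite{panguan,elgersma}. Formula~\eqref{eq:x} is a two-point version of the classical largest Lipschitz minorant, associated with McShane~\cite{mcshane}. What we add is the observation that this minorant gives the whole decomposition.

Section~\ref{sec:background} states the model and its schedules. Section~\ref{sec:hull} proves the theorem and discusses facets and investment. The 1bin hull is treated in the Appendix.

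\section{Background on the UC Model}
\label{sec:background}

\subsection{Two-period unit commitment}

Throughout, we assume only that
\begin{equation}
\RU,\RD\geq0,\qquad \Plow\geq0,\qquad \SU,\SD\in[\Plow,\Pup].
\label{eq:assume}
\end{equation}
In particular, $\Delta,a,b\geq0$. The conditions $\SU\leq\Plow+\RU$ and $\SD\leq\Plow+\RD$ of~\cite{elgersma} are needed only in the Appendix. We keep the model names of that paper.

\modeltop{Model II-E2}{Two periods, 3bin}
\begin{subequations}
\label{eq:model}
\begin{align}
&u_2-u_1=v-w \label{eq:logic}\\
&0\leq v\leq u_2,\qquad 0\leq w\leq 1-u_2 \label{eq:vw}\\
&\Plow u_1\leq p_1\leq \Pup u_1-(\Pup-\SD)w \label{eq:p1}\\
&\Plow u_2\leq p_2\leq \Pup u_2-(\Pup-\SU)v \label{eq:p2}\\
&p_1-p_2\leq(\SD-\Plow-\RD)w \notag\\
&\hspace{55pt}+(\Plow+\RD)u_1-\Plow u_2 \label{eq:pdn}\\
&p_2-p_1\leq(\SU-\Plow-\RU)v \notag\\
&\hspace{55pt}+(\Plow+\RU)u_2-\Plow u_1 \label{eq:pup}\\
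&u_1,u_2,v,w\in\{0,1\} \label{eq:binary}
\end{align}
\end{subequations}
\modelend

Elgersma et al.\ write this model for an arbitrary horizon. As in their proof, we restrict it to two periods by dropping the start-up and shut-down variables of all periods other than 2. The minimum up and down time constraints then reduce to the upper bounds in~\eqref{eq:vw}, and the capability constraints to those in~\eqref{eq:p1} and~\eqref{eq:p2}.\footnote{For a minimum up time of one, the restriction also leaves $p_1\leq\Pup u_1-[\SU-\SD]^+w$ and $p_2\leq\Pup u_2-[\SD-\SU]^+v$, where $[\cdot]^+=\max\{\cdot,0\}$. Both follow from~\eqref{eq:vw}--\eqref{eq:p2}, since $\SU,\SD\leq\Pup$.} We call a solution of~\eqref{eq:model} a \emph{schedule}.

\subsection{The four types of schedule}
\label{sec:types}

Put $q_t=p_t-\Plow u_t$ and $s=u_2-v$. By~\eqref{eq:logic}, we have $u_1=s+w$ and $u_2=s+v$. Hence $(q_1,q_2,s,v,w)$ are linear coordinates on the hyperplane~\eqref{eq:logic}, and convex hulls can be computed in these coordinates. Line by line, constraints~\eqref{eq:vw}--\eqref{eq:pup} become
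\begin{subequations}
\label{eq:Q}
\begin{align}
&s,v,w\geq0,\qquad s+v+w\leq1, \label{eq:simplex}\\
&0\leq q_1\leq\Delta s+bw, \label{eq:q1}\\
&0\leq q_2\leq\Delta s+av, \label{eq:q2}\\
&q_1-q_2\leq\RD s+bw, \label{eq:qdn}\\
&q_2-q_1\leq\RU s+av. \label{eq:qup}
\end{align}
\end{subequations}
Given~\eqref{eq:simplex}, condition~\eqref{eq:binary} says that $(s,v,w)$ is zero or a unit vector. So the schedules are:
\begin{itemize}
\item \emph{stay down:} $(0,0,0,0,0)$;
\item \emph{stay up:} $(q_1,q_2,1,0,0)$ with $q_1,q_2\in[0,\Delta]$ and $-\RD\leq q_2-q_1\leq\RU$;
\item \emph{start up:} $(0,q_2,0,1,0)$ with $q_2\in[0,a]$;
\item \emph{shut down:} $(q_1,0,0,0,1)$ with $q_1\in[0,b]$.
\end{itemize}

\section{Tightness of the UC Formulation}
\label{sec:hull}

\subsection{Convex hull for ramping and capabilities (3bin)}

In a decomposition of a point of~\eqref{eq:Q}, the last three types must have weights $s$, $v$, and $w$. It remains to share out the output. We give the stay-up schedule as much as it can take, and leave the rest to the other two.

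\begin{theorem}[{\cite[Theorem~III.5]{elgersma}}]
\label{thm:main}
The convex hull of the schedules of Model II-E2 for two periods is the solution set of~\eqref{eq:logic}--\eqref{eq:pup}.
\end{theorem}

\begin{proof}
The solution set is convex and contains every schedule. Conversely, let $z=(q_1,q_2,s,v,w)$ satisfy~\eqref{eq:Q}, and define
\begin{equation}
\label{eq:x}
\begin{aligned}
x_1&=\min\{q_1,\ \Delta s,\ q_2+\RD s\},\\
x_2&=\min\{q_2,\ \Delta s,\ q_1+\RU s\}.
\end{aligned}
\end{equation}
Comparing term by term with $m=\min\{q_1,q_2,\Delta s\}\geq0$ gives $m\leq x_1\leq m+\RD s$ and $m\leq x_2\leq m+\RU s$. Therefore,
\begin{equation}
\label{eq:stay}
x_1,x_2\in[0,\Delta s],\qquad -\RD s\leq x_2-x_1\leq\RU s.
\end{equation}
By~\eqref{eq:q1}--\eqref{eq:qup}, the remaining outputs satisfy
\begin{equation}
\label{eq:rest}
\begin{aligned}
q_1-x_1&=\max\{0,\,q_1-\Delta s,\,q_1-q_2-\RD s\}\in[0,bw],\\
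q_2-x_2&=\max\{0,\,q_2-\Delta s,\,q_2-q_1-\RU s\}\in[0,av].
\end{aligned}
\end{equation}
Now write
\begin{align*}
z={}&(x_1,x_2,s,0,0)+(0,q_2-x_2,0,v,0)\\
&+(q_1-x_1,0,0,0,w).
\end{align*}
By~\eqref{eq:stay} and~\eqref{eq:rest}, the summands are $s$ times a stay-up schedule, $v$ times a start-up schedule, and $w$ times a shut-down schedule. This includes zero weights, for which the same bounds force the summand to vanish. Giving weight $1-s-v-w\geq0$ to the stay-down schedule expresses $z$ as a convex combination of schedules.
\end{proof}

\subsection{Facets}

Elgersma et al.\ end their proof by remarking that all of the inequalities are facets. This is not part of their theorem, and it needs a restriction on the parameters. For instance, if $\RU\geq\Delta$, then~\eqref{eq:qup} follows from~\eqref{eq:simplex}--\eqref{eq:q2}. For completeness, we confirm the remark for nondegenerate units by the standard count of tight points (compare~\cite[Section~2]{qulee}).

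\begin{proposition}
\label{prop:facets}
If $\RU,\RD\in(0,\Delta)$ and $a,b>0$, then the ten inequalities in~\eqref{eq:Q} define ten different facets.
\end{proposition}

\begin{proof}
The stay-up outputs form a hexagon with vertices $(0,0)$, $(\RD,0)$, $(\Delta,\Delta-\RD)$, $(\Delta,\Delta)$, $(\Delta-\RU,\Delta)$, and $(0,\RU)$. The four values of $(s,v,w)$ are affinely independent, so adding a schedule of a new type to an affinely independent set of schedules keeps it independent. Three vertices of the hexagon and one schedule of each other type thus show that the hull has dimension five. We give five affinely independent tight schedules for each inequality.

Each of the six inequalities in~\eqref{eq:q1}--\eqref{eq:qup} is tight at two vertices of the hexagon, at the stay-down schedule, at a start-up with $q_2\in\{0,a\}$, and at a shut-down with $q_1\in\{0,b\}$. Each of $v\geq0$, $w\geq0$, and $s+v+w\leq1$ is tight on the whole hexagon and on two other types. Finally, $s\geq0$ is tight at the stay-down schedule, at the two start-ups with $q_2\in\{0,a\}$, and at the two shut-downs with $q_1\in\{0,b\}$; these last four vectors are linearly independent. No two of the inequalities are proportional, so the facets differ.
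\end{proof}

\subsection{Extension to investment}

The investment model of~\cite{elgersma} replaces $w\leq1-u_2$ in~\eqref{eq:vw} by $w+u_2\leq\uinv\leq1$, with $\uinv$ integer. Its constraints $u_t\leq\uinv$ are then implied, because $w+u_2=s+v+w$.

\begin{corollary}
\label{cor:inv}
The LP relaxation of the two-period investment model is the convex hull of its feasible solutions.
\end{corollary}

\begin{proof}
Use the decomposition in the proof of Theorem~\ref{thm:main}, and let the unit be built in the schedules of weight $s$, $v$, and $w$. Split the stay-down schedule into a built copy of weight $\uinv-s-v-w$ and an unbuilt copy of weight $1-\uinv$.
\end{proof}

\section{Conclusion}

The two-period 3bin formulation is tight for a simple reason. Once the stay-up schedule has taken as much output as it can, the four upper bounds in~\eqref{eq:q1}--\eqref{eq:qup} say exactly that the rest fits into a start-up and a shut-down. This proves the theorem of Elgersma et al.\ for all parameters satisfying~\eqref{eq:assume}, and it gives the schedules in closed form. Like their theorem, the argument concerns one unit and two periods, without a demand balance.

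\appendices
\section{Proof of the 1bin Convex Hull}

The following description is due to Tian et al.~\cite{tian} for symmetric parameters and to Elgersma et al.~\cite[Proposition~A.1]{elgersma} in general. The latter derive it by a third elimination. We replace that step by the choice $s=\min\{u_1,u_2\}$.

\modeltop{Model I-E2-T}{Two periods, 1bin, LP relaxation}
\begin{subequations}
\label{eq:onebin}
\begin{align}
&\Plow u_t\leq p_t\leq\Pup u_t,\quad u_t\leq1\qquad t\in\{1,2\} \label{eq:oa}\\
&p_2-p_1\leq\SU u_2-(\SU-\RU)u_1 \label{eq:ob}\\
&p_1-p_2\leq\SD u_1-(\SD-\RD)u_2 \label{eq:oc}\\
&p_2-p_1\leq(\Plow+\RU)u_2-\Plow u_1\\
&p_1-p_2\leq(\Plow+\RD)u_1-\Plow u_2\\
&p_2\leq\SU u_2+(\Pup-\SU)u_1\\
&p_1\leq\SD u_1+(\Pup-\SD)u_2
\end{align}
\end{subequations}
\modelend

\begin{proposition}
\label{prop:onebin}
Suppose also that $\Delta>0$, $a\leq\RU$, and $b\leq\RD$. Then~\eqref{eq:onebin} describes the convex hull of the solutions of~\eqref{eq:oa}--\eqref{eq:oc} with $u_1,u_2\in\{0,1\}$.
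\end{proposition}

\begin{proof}
Substituting the four values of $(u_1,u_2)$ shows that these solutions are the $(p,u)$-parts of the schedules. The only additional conditions that arise are $p_2\geq\SD-\RD$ at a start-up and $p_1\geq\SU-\RU$ at a shut-down, and both bounds are at most $\Plow$. By Theorem~\ref{thm:main}, it remains to show that~\eqref{eq:onebin} is the projection of~\eqref{eq:logic}--\eqref{eq:pup} onto $(p,u)$.

With $v=u_2-s$ and $w=u_1-s$, the upper bounds in~\eqref{eq:q1}--\eqref{eq:qup} read
\begin{equation}
\label{eq:ins}
\begin{aligned}
q_1&\leq bu_1+(\Delta-b)s,\\
q_2&\leq au_2+(\Delta-a)s,\\
q_1-q_2&\leq bu_1+(\RD-b)s,\\
q_2-q_1&\leq au_2+(\RU-a)s.
\end{aligned}
\end{equation}
System~\eqref{eq:onebin} consists of $q_t\geq0$, $u_t\leq1$, and two copies of~\eqref{eq:ins}, one with $s=u_1$ and one with $s=u_2$.

A point of~\eqref{eq:Q} has $s\leq u_t\leq1$ for both $t$, and the right-hand sides of~\eqref{eq:ins} are nondecreasing in $s$. So it satisfies~\eqref{eq:onebin}. Conversely, a point of~\eqref{eq:onebin} has $u_t\geq0$, since $0\leq q_t\leq\Delta u_t$. Take $s=\min\{u_1,u_2\}$. Then~\eqref{eq:ins} holds, $s,v,w\geq0$, and $s+v+w=\max\{u_1,u_2\}\leq1$. This gives a point of~\eqref{eq:Q}.
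\end{proof}

\end{document}
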